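# When Does Convex Distance Operator Transport Preserve Geometry? A Sharp Threshold at Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Distance Operator Transport (CDOT) replaces the non-convex Gromov–Wasserstein problem by a convex program, whose value is known only to give a pseudometric. We determine when it vanishes for compactly supported densities on $\mathbb R^d$, $d\ge2$. This happens exactly when the densities are matched, on all concentric spheres at once, by one coupling that commutes with the spherical Laplacian. We deduce that CDOT is a genuine metric modulo rigid motions if and only if $d\le5$. In these dimensions, every zero-cost plan is supported on graphs of isometries. Only one of the two distributions needs a density, and no smoothness, genericity or feature information is required. For every $d\ge6$, we construct two non-congruent smooth convex bodies that CDOT cannot distinguish, even if the distance is replaced by an arbitrary continuous function of it. As applications, we obtain a convex metric on all compactly supported distributions in dimensions two to five, and consistency of the empirical plan.

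## 1. Introduction

The Gromov–Wasserstein (GW) distance compares distributions through their internal distances and vanishes only on isomorphic spaces (Mémoli, 2011). Computing it is a non-convex problem. One would like a convex program that still recognizes a shape and still returns the correct correspondence.

Chung, Song, Kim and Park (2026) proposed CDOT for this purpose. It asks the conditional expectation operator of a coupling to intertwine the two distance operators. They prove convexity, the triangle inequality and risk consistency. They leave open which pairs have zero discrepancy, and list the lack of an isometry guarantee as a limitation of the method.

The concern is real. A circle and the vertex set of an equilateral triangle have zero discrepancy once their mean distances agree, because the independent coupling then has zero cost.

We show that for distributions with a density the loss of geometry can be described exactly, and that there is none below dimension six.

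- **Zero-discrepancy class.** Two Euclidean densities have zero discrepancy exactly when they have the same dimension and are related by a *harmonic coupling* of the sphere (Theorem 3.2).
- **Exact recovery.** For $2\le d\le5$, CDOT identifies every absolutely continuous distribution among all distributions on $\mathbb R^d$. A zero-cost plan only matches points that some isometry matches (Theorem 3.3).
- **Sharpness.** This fails for every $d\ge6$, already for smooth convex bodies close to a ball (Theorem 3.4).
- **Point clouds and samples.** Any fixed amount of smoothing makes CDOT a metric on all compactly supported distributions for $2\le d\le5$ (Corollary 3.5). For asymmetric shapes, empirical plans converge to the true rigid motion (Corollary 4.1).

Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 state the results, and Section 5 discusses their limits. The proofs are in the appendices.

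## 2. Preliminaries

### 2.1 Notations

All dimensions are at least two. The letters $\mu,\nu$ denote probability measures on Euclidean spaces, with compact supports $\mathcal X,\mathcal Y$ carrying the Euclidean distance. Diameters are not normalized. Densities, when they exist, are written $\rho_\mu,\rho_\nu$, and $\Pi(\mu,\nu)$ is the set of couplings. Following Chung et al. (2026), put

$$D_\mu h(x)=\int|x-x'|h(x')\,\mu(dx'),\qquad T_\pi h(x)=\int h(y)\,\pi(dy\mid x),$$

$$\mathcal R(\pi)=\|D_\mu T_\pi-T_\pi D_\nu\|_{\rm HS}^2 .$$

The operator inside the norm has kernel

$$\Gamma_\pi(x,y)=\mathbb E_\pi\big[|x-X|\mid Y=y\big]-\mathbb E_\pi\big[|y-Y|\mid X=x\big].$$

For continuous features $f_{\mathcal X},f_{\mathcal Y}$ and $0<\alpha\le1$, let

$$\mathcal L_\alpha(\pi)=(1-\alpha)\,\mathbb E_\pi|f_{\mathcal X}(X)-f_{\mathcal Y}(Y)|^2+\tfrac\alpha2\mathcal R(\pi),\qquad d^{(\alpha)}_{\rm CT}=\big(\min_\pi\mathcal L_\alpha\big)^{1/2}.$$

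We write $d_{\rm CT}=d_{\rm CT}^{(1)}$. By Theorems 3.4, 3.5 and 3.7 of that paper, the minimum is attained, $d^{(\alpha)}_{\rm CT}$ is a pseudometric, and $\mathcal R(\pi)$ is at most the quadratic GW cost of $\pi$.

Let $\mathrm{Iso}(\mu,\nu)$ be the set of rigid motions $g$, reflections included, with $g_\#\mu=\nu$. When $\alpha<1$ we also require $f_{\mathcal Y}\circ g=f_{\mathcal X}$.

Finally, $\sigma$ is the uniform probability on $\mathbb S^{d-1}$, $\mathcal P_j$ is the space of homogeneous polynomials of degree $j$, and $\mathcal H_j\subset\mathcal P_j$ consists of the harmonic ones.

### 2.2 Related Work

**Convex matching.** For graphs, a doubly stochastic intertwiner exists exactly when there is a common equitable partition (Ramana et al., 1994). Grebík and Rocha (2022) extended this to graphons, and Lemma B.2 adapts their result. It does not say which partitions a Euclidean distance admits, and that is the main problem here.

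Recovery by the doubly stochastic relaxation is known for finite graphs under spectral conditions (Aflalo et al., 2015; Fiori and Sapiro, 2015). Dym (2018) calls the conclusion of Theorem 3.3 *weak exactness* and proves it for almost every finite weighted graph with a given symmetry group. Dym and Lipman (2017) obtain recovery for a semidefinite Procrustes relaxation under conditions that include a simple covariance spectrum. For $d\le5$, our result has no exceptional densities.

Distance-based message passing fails on some finite clouds in $\mathbb R^3$ (Pozdnyakov and Ceriotti, 2022). Mémoli and Needham (2022) study the related inverse problem for distance distributions.

**Foliations of spheres.** Laplacian algebras and their averaging operators are due to Mendes and Radeschi (2020a). Their work builds on Lytchak and Radeschi (2018), who showed that averaging over an equidistant foliation of a sphere preserves polynomials. In our problem neither a center nor a foliation is given, and both must be extracted from a measurable coupling.

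Homogeneity of low-dimensional foliations was proved by Gromoll and Grove (1988) and Radeschi (2012). Appendix C.4 borrows their strategy and one of their tensor identities in order to compare two foliations. The covariance criterion uses the Jordan algebra of quadratic invariants (Mendes and Radeschi, 2020b). The quartic in Theorem 3.4 is due to Cartan (1940).

## 3. Main Results

### 3.1 The Zero-Discrepancy Class

**Definition 3.1 (Harmonic coupling).** A coupling $\kappa\in\Pi(\sigma,\sigma)$ is *harmonic* if $T_\kappa\mathcal H_j\subset\mathcal H_j$ for every $j$.

Thus $T_\kappa$ commutes with the spherical Laplacian. Orthogonal maps and their mixtures give examples.

**Theorem 3.2 (Characterization).** *Let $\mu$ and $\nu$ be absolutely continuous on $\mathbb R^d$ and $\mathbb R^{d'}$. The following are equivalent.*

*(a) $d_{\rm CT}(\mu,\nu)=0$.*

*(b) $d=d'$, and after translating $\mu$ and $\nu$ there is a harmonic coupling $\kappa$ with*
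$$\rho_\mu(r\omega)=\rho_\nu(r\omega')\qquad\text{for }(dr\otimes\kappa)\text{-a.e. }(r,\omega,\omega').$$

*(c) A single coupling intertwines the integral operators with kernels $\phi(|x-x'|)$ and $\phi(|y-y'|)$ for all continuous $\phi$.*

*Proof.* See Appendix C.2. ∎

By (c), once the Euclidean distance fails to separate two densities, no family of radial kernels separates them.

### 3.2 Geometric Interpretation: Exact Recovery

**Theorem 3.3 (Rigidity).** *Let $\mu$ be absolutely continuous on $\mathbb R^d$, let $\nu$ be arbitrary on $\mathbb R^d$, and let $0<\alpha\le1$. Assume that $d\le5$, or that the covariance matrix of $\mu$ has at least $d-1$ distinct eigenvalues. If $\mathcal L_\alpha(\pi)=0$, then*
$$\operatorname{supp}\pi\subset\{(x,gx):x\in\mathcal X,\ g\in\mathrm{Iso}(\mu,\nu)\}.$$
*In particular, $d^{(\alpha)}_{\rm CT}=0$ if and only if $\mathrm{Iso}(\mu,\nu)\neq\emptyset$. If $\mathrm{Iso}(\mu,\nu)=\{g\}$, the unique optimal plan is $(\mathrm{id},g)_\#\mu$.*

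*Proof.* See Appendix C.5. ∎

For the next result, write $x=(a,b,w)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{d-6}$ and
$$F(x)=8|a\times b|^2-(|a|^2+|b|^2)^2 .$$

**Theorem 3.4 (Sharpness).** *For $d\ge6$ and small $\varepsilon>0$, the sets*
$$K_\pm=\{x:|x|^4\pm\varepsilon F(x)\le1\}$$
*are non-congruent convex bodies with analytic boundary, and their uniform measures satisfy (a)–(c) of Theorem 3.2.*

*Proof.* See Appendix C.6. ∎

### 3.3 CDOT vs. Gromov–Wasserstein

On absolutely continuous distributions, CDOT and GW therefore have the same zero set precisely when $d\le5$. In that range, singular distributions can be handled by smoothing.

**Corollary 3.5 (A convex metric).** *Let $2\le d\le5$, and let $\eta$ be uniform on a centered ball of any positive radius. Then $d_{\rm CT}(\mu*\eta,\nu*\eta)$ is a metric on all compactly supported probability measures on $\mathbb R^d$, modulo rigid motions.*

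*Proof.* See Appendix C.7. ∎

## 4. Plan Consistency

Take $\alpha=1$, and let $\hat\mu_n,\hat\nu_n$ be empirical measures of $n$ i.i.d. samples. Let $\hat\pi_n\in\Pi(\hat\mu_n,\hat\nu_n)$ be plans whose optimization error tends to zero. By the Frank–Wolfe bound of Chung et al. (2026), $T_n$ iterations with $n/T_n\to0$ suffice.

**Corollary 4.1 (Recovery from samples).** *Let $\mu,\nu$ be as in Theorem 3.3. Almost surely, $\mathcal R(\hat\pi_n)$ converges, and its limit is zero if and only if $\mu$ and $\nu$ are congruent. If $\mathrm{Iso}(\mu,\nu)=\{g\}$, then almost surely*
$$\int|gx-y|^2\,\hat\pi_n(dx,dy)\to0 .$$

*Proof.* See Appendix C.7. ∎

In the last case the GW cost of $\hat\pi_n$ also tends to zero, although the non-convex part of that cost is never optimized.

## 5. Discussion

For Euclidean densities in dimensions two to five, CDOT obtains convexity at no cost in identifiability. In higher dimensions, what it loses is described by harmonic couplings.

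The results are qualitative. They give no rate in Corollary 4.1 and no explicit lower bound for CDOT in terms of GW. They also do not cover geodesic or diffusion distances, or two unsmoothed singular measures such as surfaces. We leave these questions open.

## A. Proof Roadmap

A zero-cost plan yields a common measurable partition of the two supports (Lemma B.2). The main step, Proposition C.1, shows that averaging over this partition preserves polynomials and commutes with the Laplacian. Its proof identifies the cells as analytic manifolds and continues them outside the supports to infinity, where the distance kernel has a polynomial expansion. This gives Theorem 3.2.

Lemma C.2 removes the density assumption on $\nu$. Proposition C.3 shows that, in low dimensions, the resulting isomorphism of polynomial algebras comes from an orthogonal map.

## B. Useful Lemmas

### B.1 Standard Facts

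**(F1) Energy** (Székely and Rizzo, 2013). For a compactly supported complex measure $\xi$ of total mass zero,
$$-\iint|x-x'|\,d\xi\,d\bar\xi=C_d\int|\hat\xi(\eta)|^2|\eta|^{-d-1}d\eta,\qquad C_d>0 .$$
This energy vanishes only for $\xi=0$. For supports in a fixed ball it is comparable to $\|\xi\|_{H^{-s}}^2$, where $s=(d+1)/2$. Indeed, $|\hat\xi(\eta)|\le C|\eta|\,\|\xi\|_{H^{-s}}$ for $|\eta|\le1$.

**(F2) Oscillation.** Convolution with $|z|$ is a classical pseudodifferential operator with principal symbol $-c_d|\eta|^{-d-1}$, $c_d>0$. Let $\varphi$ be smooth, real and without critical points on an open set, and let $\chi$ be smooth with compact support there. The asymptotic expansion lemma (Taylor, 1981, Ch. VIII) gives, locally uniformly on that set as $\theta\to\infty$,
$$\theta^{d+1}e^{-i\theta\varphi}\,\big(|\cdot|*(e^{i\theta\varphi}\chi)\big)\to-c_d\,\chi\,|\nabla\varphi|^{-d-1}.$$

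**(F3) Analyticity.** A real analytic function on a connected analytic manifold is zero if it vanishes on a set of positive measure.

**(F4) Fischer product** (Axler et al., 2001, Ch. 5). Put $\langle p,p'\rangle=(p(\partial)p')(0)$. Then $\Delta$ is adjoint to multiplication by $|z|^2$, and $\langle p,(x\cdot z)^j\rangle=j!\,p(x)$ for $p\in\mathcal P_j$. The eigenspace decomposition of $|z|^2\Delta$ on $\mathcal P_j$ is $\bigoplus_l|z|^{2l}\mathcal H_{j-2l}$. It is orthogonal for both the Fischer product and $L^2(\sigma)$, and the two products are proportional on each summand.

**(F5) Submersions** (O'Neill, 1966). For a Riemannian submersion from an open subset of $\mathbb R^d$, a line that starts horizontally stays horizontal and projects to a geodesic. For horizontal lifts $h,h'$, the vertical part $A_hh'$ of $\partial_hh'$ is an antisymmetric tensor. For vertical $e$ we have $\partial_eh\cdot h'=-A_hh'\cdot e$. The sectional curvature of the base satisfies $K(h,h')|h\wedge h'|^2=3|A_hh'|^2$.

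**(F6) Cartan's classification** (Cartan, 1939; Cecil and Ryan, 2015, Ch. 3). A compact connected hypersurface of $\mathbb S^3$ or $\mathbb S^4$ with constant principal curvatures is a round sphere, a product of two round spheres, or a tube around the Veronese surface. Each is an orbit of a connected group of rotations. Together with its unit normal, it is determined up to congruence by its principal curvatures and their multiplicities.

### B.2 Equitable Quotients

Let $\mathcal Z=\mathcal X\sqcup\mathcal Y\subset M:=\mathbb R^d\sqcup\mathbb R^{d'}$. We use $x$ for points of the first copy, $y$ for the second, and $z$ for either.

Suppose $q:\mathcal Z\to Q$ is a continuous surjection onto a compact metric space, with $q_\#\mu=q_\#\nu=:\lambda$. Let $\mu_t,\nu_t$ be the conditional laws given $q=t$. Define $U_t$ on $M$ by
$$U_t(x)=\int|x-x'|\,\mu_t(dx'),\qquad U_t(y)=\int|y-y'|\,\nu_t(dy').$$
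For $\lambda(B)>0$, let $\mu_B,\nu_B,U_B$ be the corresponding $\lambda$-averages over $t\in B$.

**Definition B.1.** The map $q$ is an *equitable quotient* if, for $\lambda$-a.e. $t$, the function $U_t$ is constant on every fibre of $q$.

Fix a Borel set $Q_0$ of full measure on which this holds and on which $\mu_t,\nu_t$ are carried by $q^{-1}(t)$. We regard functions that are constant on fibres as functions on $Q$. For $s,t\in Q_0$,
$$k(s,t):=U_t(s)=\iint|x-x'|\,d\mu_s\,d\mu_t=\iint|y-y'|\,d\nu_s\,d\nu_t=k(t,s).$$

If $\mu$ is absolutely continuous, each $U_B$ is strictly convex on the first copy, so its level sets there are null. In particular $\lambda$ has no atoms.

**Lemma B.2.** *If $\mathcal R(\pi)=0$, there is an equitable quotient with $q(x)=q(y)$ $\pi$-a.e. Moreover, every $h\in C(\mathcal Z)$ with $h(x)=h(y)$ $\pi$-a.e. is constant on its fibres.*

*Proof.* Let $\mathcal C$ be the space of these functions $h$. Let $q=(h_n)_n$ for a dense sequence in $\mathcal C$.

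For a bounded Borel function $h$ of $q$, we have $T_\pi h=h$ and $T_\pi^*h=h$. Intertwining gives $T_\pi D_\nu h=D_\mu h$ and $T_\pi^*D_\mu h=D_\nu h$. Expanding the square shows that
$$\int(D_\mu h(x)-D_\nu h(y))^2\,d\pi=0 .$$
Hence every $U_B$ restricts to an element of $\mathcal C$.

Take refining finite partitions that generate the Borel sets of $Q$, and let $B_n(t)$ be the cell containing $t$. By martingale convergence, $\mu_{B_n(t)}\to\mu_t$ and $\nu_{B_n(t)}\to\nu_t$ weakly for a.e. $t$. So $U_t$ is a pointwise limit of functions that are constant on fibres. ∎

### B.3 Laplacian Algebras

A *Laplacian algebra* is a graded unital algebra of polynomials that contains $|z|^2$ and is closed under $\Delta$. An *isomorphism* of such algebras is a graded algebra isomorphism that fixes $|z|^2$ and commutes with $\Delta$. The identities
$$2\nabla p\cdot\nabla p'=\Delta(pp')-p\Delta p'-p'\Delta p,\qquad|\nabla^2p|^2=\tfrac12\Delta|\nabla p|^2-\nabla p\cdot\nabla\Delta p$$
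show that the algebras are closed under these two operations, and that isomorphisms preserve them. Let $E_{\mathcal A}$ be the Fischer-orthogonal projection onto $\mathcal A$.

**Lemma B.3.** *For every isomorphism $\iota:\mathcal A'\to\mathcal A$ of Laplacian algebras on $\mathbb R^d$, there is a harmonic coupling $\kappa$ with $\iota p(\omega)=p(\omega')$ $\kappa$-a.e. for all $p\in\mathcal A'$. On polynomials, $T_\kappa=\iota E_{\mathcal A'}$ and $T^*_\kappa=\iota^{-1}E_{\mathcal A}$.*

*Proof.* By (F4), $\mathcal A'=\bigoplus_{l,j}|z|^{2l}(\mathcal A'\cap\mathcal H_j)$. Hence $E_{\mathcal A'}$ preserves each $\mathcal H_j$, and on the sphere it is the $L^2(\sigma)$-projection onto the closure of $\mathcal A'$. This projection is the conditional expectation given the functions in $\mathcal A'$. The same holds for $\mathcal A$.

The map $\iota$ preserves harmonic components, so it preserves $\sigma$-integrals. It also preserves products. For a basis $(p_n)$ of $\mathcal A'$, the sequences $(p_n)$ and $(\iota p_n)$ therefore have the same mixed moments under $\sigma$, and hence the same law.

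Let $\kappa$ make these sequences equal, with $\omega,\omega'$ conditionally independent given their common value. Its conditional expectations are as stated, so it is harmonic. ∎

## C. Proofs

### C.1 Equitable Quotients Are Algebraic

For an equitable quotient, put $Th(x)=\int h\,d\nu_{q(x)}$ and $T^*h(y)=\int h\,d\mu_{q(y)}$. These operators are adjoint between $L^2(\nu)$ and $L^2(\mu)$.

**Proposition C.1.** *Let $q$ be an equitable quotient of absolutely continuous $\mu,\nu$. Then $d=d'$, and after translating $\mu$ and $\nu$ the following holds.*

*The polynomials that are $\mu$-a.e. functions of $q$ form a Laplacian algebra $\mathcal A$. Those that are $\nu$-a.e. functions of $q$ form a Laplacian algebra $\mathcal A'$. The map $\iota=T|_{\mathcal A'}$ is an isomorphism onto $\mathcal A$, and on polynomials*
$$T=\iota E_{\mathcal A'},\qquad T^*=\iota^{-1}E_{\mathcal A}.$$

*Proof.*

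**Step 1: A family of analytic fibres.**

By Lusin's theorem, choose a compact $K\subset Q_0$ of positive measure on which $t\mapsto\mu_t$ is weakly continuous. We may assume $K=\operatorname{supp}(\lambda|_K)$. Pick distinct $s,t\in K$ with $k(s,s)\le k(t,t)$. By (F1), $k(s,t)>k(s,s)$. Since $k$ is continuous on $K\times K$, a small compact neighbourhood $B$ of $s$ in $K$ gives a potential $u=U_B$ with
$$c_*:=\max_Bu<c^*:=\max_Qu .$$

Place the two origins at the barycenters of $\mu_B$ and $\nu_B$. By convexity, $u\le c_*$ at both origins.

Fix any $c\in(c_*,c^*)$ and let $O=\{u>c\}\subset M$. In each copy, $O$ is the complement of a compact convex set, so it is connected. The function $u$ has no critical point in $O$.

Let $u_1=u,u_2,\dots$ list the potentials $U_{B'}$, where $B'$ runs over the sets of positive measure in a countable algebra generating the Borel sets of $B$. They are analytic on $O$.

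*These functions separate the points of $Q_0\cap\{u>c\}$.* Suppose they agree at $t$ and $t'$, and put $a=u(t)$. Then $k(t,\cdot)=k(t',\cdot)$ a.e. on $B$. So $U_t-U_{t'}$ vanishes on a set of positive volume in the first copy of $\{u<a\}$. It is analytic on this convex set, so it vanishes on its closure, which carries $\mu_t$ and $\mu_{t'}$. By (F1), $\mu_t=\mu_{t'}$, whence $t=t'$.

Let $m$ be the maximal rank of the family $(du_n)$ on $O$. Choose $m$ members, $\Phi=(u,\Phi_2,\dots,\Phi_m)$, that attain it at some point. By (F3), $d\Phi$ has rank $m$ a.e. on one copy of $O$. Hence $\Phi_\#(\mu|_O)=\Phi_\#(\nu|_O)$ is absolutely continuous.

The map $\Phi:O\to(c,\infty)\times\mathbb R^{m-1}$ is proper. By Sard's theorem there is an open ball $V$ of regular values with positive mass. By Ehresmann's theorem, $\Phi^{-1}(V)$ is a finite union of *tubes* $N_i$, each a bundle over $V$ with compact connected fibres. Maximality of $m$ gives $u_n=G_{n,i}\circ\Phi$ on $N_i$, with $G_{n,i}$ analytic.

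Call tubes $i,j$ equivalent if $G_{n,i}\equiv G_{n,j}$ for all $n$. By (F3), outside a null set of values $v$, inequivalent tubes have different sequences $(G_{n,i}(v))_n$. So almost every $q$-fibre over $V$ lies in the tubes of a single class.

Fix a class that occurs with positive probability. By the separation property, $\Phi$ is injective on the corresponding set of $t\in Q_0$. For these $t$, the measures $\mu_t,\nu_t$ are therefore conditional laws, given $\Phi$, of absolutely continuous measures. By the coarea formula, almost all of them have densities on the fibres of $\Phi$. Pass to a subset of positive measure on which the set of tubes charged by $\mu_t+\nu_t$ is constant, and let $N$ be the union of those tubes.

Write $L_v=N\cap\Phi^{-1}(v)$, and let $\ell_v$ be the smooth measure on $L_v$ with $dz=\ell_v\,dv$. We have obtained a set $S\subset V$ of positive volume, identified with a subset of $Q_0$, such that:

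> For $v\in S$, the measure $\mu_v+\nu_v$ is absolutely continuous with respect to $\ell_v$ and charges every component of $L_v$.

Shrinking $S$, we may assume that $\lambda$ is equivalent to Lebesgue measure on $S$, and that each point of $S$ is a density point.

We will use the following *propagation principle*. Let $V'\subset V$ be open and connected, with $|S\cap V'|>0$, and let $h$ be analytic on $N\cap\Phi^{-1}(V')$. If $h$ is $(\mu_v+\nu_v)$-a.e. constant for a.e. $v\in S\cap V'$, then $h$ is an analytic function of $\Phi$. To see this, apply (F3) to $h(z)-h(z')$ on the fibre product over $V'$ of any two tubes, which is connected.

**Step 2: The conditional laws.**

Fix $v\in S$. The function $U_v$ is analytic over each of the two open sets $\{v'\in V:\pm(v'_1-v_1)>0\}$. Both meet $S$ in positive volume. By propagation, $U_v$ is a function of $\Phi$ over each.

Let $\chi$ be smooth on $L_v$, with $\int\chi\,d\ell_v=0$. Extend it to an element of $C_c^\infty(N)$ and subtract its fibre averages, so that all its fibre integrals vanish. For $\eta\in\mathbb R^m\setminus\{0\}$ put $\varphi=\eta\cdot(\Phi-v)$. Then
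$$0=\int_NU_v\,e^{i\theta\varphi}\chi\,dz=\int_{L_v}|\cdot|*(e^{i\theta\varphi}\chi)\;d(\mu_v+\nu_v),$$
where the convolution is taken within each copy.

Apply (F2). If $d\ne d'$, choose $\chi$ positive on the part of $L_v$ in the copy of smaller dimension. The leading term is then nonzero, which is a contradiction. So $d=d'$, and
$$\int\chi\,|\nabla\varphi|^{-d-1}\,d(\mu_v+\nu_v)=0\quad\text{whenever}\quad\int\chi\,d\ell_v=0 .$$

Thus $\mu_v+\nu_v$ is proportional to $|\nabla(\eta\cdot\Phi)|^{d+1}\ell_v$ for every $\eta\neq0$. In particular $|\nabla(\eta\cdot\Phi)|/|\nabla u|$ is constant on $L_v$. Polarization and propagation give
$$\nabla\Phi_i\cdot\nabla\Phi_j=|\nabla u|^2\,G_{ij}(\Phi)\quad\text{on }N.\tag{1}$$

Define $\mu_v+\nu_v$ for all $v\in V$ as the multiple of $|\nabla u|^{d+1}\ell_v$ that has mass one in the first copy. Integrals of analytic functions against these measures are analytic in $v$. The mass in the second copy equals one on $S$, and hence on $V$.

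Now let $\psi$ be an analytic function of $\Phi$ without critical points, and let $\gamma_\tau$ be the flow of $\nabla\psi/|\nabla\psi|^2$. By (1), for small $\tau$ it maps $L_v$ onto a fibre $L_{v(\tau)}$. Also $|\nabla\psi|/|\nabla u|$ is constant on fibres. A change of variables gives
$$\mu_{v(\tau)}+\nu_{v(\tau)}\ \propto\ (\gamma_\tau)_\#\big(j_\tau\,(\mu_v+\nu_v)\big),\qquad j_\tau=\det D\gamma_\tau\,\Big(\frac{|\nabla\psi|\circ\gamma_\tau}{|\nabla\psi|}\Big)^{d+1}.\tag{2}$$

**Step 3: Continuation to infinity.**

Call $x\in\mathcal X$ *low* if $s=q(x)\in Q_0$ and $u(x)\le c$. For low $x$, all $v\in V$ and all $y\in L_v$,
$$\int|y-y'|\,\nu_s(dy')=\int|x-x'|\,\mu_v(dx').\tag{3}$$
Indeed, both sides equal $k(s,v)$ for $v\in S$ and $\nu_v$-a.e. $y$, and both are analytic in $y\in N$ when $v=\Phi(y)$.

Take $\psi=u$. Its flow exists on $O$ for all $\tau\ge0$, because $u\circ\gamma_\tau=u+\tau$ and $u$ is proper. By (2) and (3),
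$$\int|\gamma_\tau y-y'|\,\nu_s(dy')=\frac{\int|\gamma_\tau x'-x|\,j_\tau(x')\,\mu_v(dx')}{\int j_\tau\,d\mu_v}\tag{4}$$
for small $\tau$. None of the distances in (4) vanishes for $\tau\ge0$. Both sides are therefore analytic in $\tau$, and (4) holds for all $\tau\ge0$.

We next describe the flow at infinity. Write $z=\omega/\delta$ with $|\omega|=1$. Since the barycenters are at the origins,
$$u=\delta^{-1}+\delta\,a(\delta,\omega),$$
with $a$ analytic near $\delta=0$. So $\epsilon=1/u=\delta+O(\delta^3)$ is an analytic coordinate there. Along the flow,
$$\dot\epsilon=-\epsilon^2,\qquad\dot\omega=\delta^3\,\nabla_\omega a/|\nabla u|^2,\qquad|\nabla u|^2=1+O(\delta^2).$$
Hence $d\omega/d\epsilon$ is $\epsilon$ times a vector field that is analytic across $\epsilon=0$.

Fix a level set $\Sigma=\{u=v_1\}$ in either copy, and put $\epsilon=1/(v_1+\tau)$. It follows that for $z\in\Sigma$,
$$\gamma_\tau z=\epsilon^{-1}\zeta(\epsilon,z),\qquad\zeta(\epsilon,z)=\omega_\infty(z)+O(\epsilon^2).\tag{5}$$
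Here $\zeta$ is smooth up to $\epsilon=0$, and $\omega_\infty:\Sigma\to\mathbb S^{d-1}$ is a diffeomorphism.

The determinant $\det D\gamma_\tau$ is the Jacobian along $\Sigma$ times $|\nabla u|/(|\nabla u|\circ\gamma_\tau)$. So $\epsilon^{d-1}j_\tau$ is smooth and positive up to $\epsilon=0$. Multiplying (4) by $\epsilon$ gives
$$\int|\zeta(\epsilon,y)-\epsilon y'|\,\nu_s(dy')=\int|\zeta(\epsilon,x')-\epsilon x|\,w(\epsilon,x')\,\mu_v(dx'),$$
where $w$ is smooth up to $\epsilon=0$ and does not depend on $x$.

Compare the coefficients of $\epsilon^2$. With $\omega=\omega_\infty(y)$, we find that
$$\int\big(|y'|^2-(\omega\cdot y')^2\big)\,\nu_{q(x)}(dy')$$
agrees, for low $x$, with a polynomial in $x$ of degree at most two.

As $y$ ranges over $N\cap\Sigma$, the direction $\omega$ ranges over an open subset of the sphere. By (F3), the span of the corresponding quadratic forms contains those for all $\omega$. It therefore contains their average $(1-1/d)|y'|^2$. So $T|y|^2$ agrees on low points with a polynomial $p$ of degree at most two.

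Now let $c\uparrow c^*$, keeping $B$ fixed. The polynomials obtained agree on a set of positive volume, so they coincide. Since $\{u=c^*\}$ is null, $T|y|^2=p$ holds $\mu$-a.e.

**Step 4: Fibres lie on spheres.**

Return to any fixed $c$. By (F3), $p(x)=\int|y|^2\,d\nu_{\Phi(x)}$ for all $x\in N$. Continue this identity along the flow, as in (4). By (5),
$$p(\gamma_\tau x)=\frac{\int|\gamma_\tau y|^2j_\tau\,d\nu_v}{\int j_\tau\,d\nu_v}=\epsilon^{-2}+O(1)=|\gamma_\tau x|^2+O(1).$$
The quadratic and linear parts of $p-|x|^2$ thus vanish on an open set of directions. So $p=|x|^2+\beta$ for a constant $\beta$.

In particular $|x|^2$ is a.e. a function of $q$. By symmetry, so is $|y|^2$. Let $\psi=|x|^2+\beta$ on the first copy and $\psi=|y|^2$ on the second. Then $\psi$ is a.e. a function of $q$, and by propagation it is a function of $\Phi$ on $N$.

The flow of $\psi$ is radial, with $|\gamma_\tau z|^2=|z|^2+\tau$, and
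$$j_\tau=(1+\tau/|z|^2)^{d-1/2}.$$
This is constant on the part of $L_v$ in each copy. The two parts in (2) have equal mass, so $|x|=|y|$ on $L_v$, that is, $\beta=0$.

It follows that $T$ and $T^*$ commute with multiplication by $|z|^2$. Moreover, by (2), $\mu_{v(\tau)}$ and $\nu_{v(\tau)}$ are dilates of $\mu_v$ and $\nu_v$ by a common factor.

**Step 5: All degrees.**

Apply (3) to these dilates. For $\theta$ near $1$, a.e. low $x$ and all $y\in L_v$,
$$\int|\theta y-y'|\,\nu_s(dy')=\int|x-\theta x'|\,\mu_v(dx').$$
Here $|y'|=|x|$ and $|x'|=|y|$. Put $b=2\theta/(\theta^2|y|^2+|x|^2)$. The identity becomes
$$\int\sqrt{1-b\,y\cdot y'}\,d\nu_s=\int\sqrt{1-b\,x\cdot x'}\,d\mu_v ,$$
and it holds on a subinterval of $0<b<1/(|x||y|)$. No Taylor coefficient of $\sqrt{1-t}$ vanishes, so
$$\int(y\cdot y')^j\,\nu_s(dy')=\int(x\cdot x')^j\,\mu_v(dx')\qquad(j\ge0).\tag{6}$$

As $y$ ranges over an open set, the powers $(y\cdot z)^j$ span $\mathcal P_j$. Letting $c\uparrow c^*$ as before gives $T\mathcal P_j\subset\mathcal P_j$. By symmetry the same holds for $T^*$. Equation (6) now reads
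$$T[(y\cdot z)^j](x)=T^*[(x\cdot z)^j](y)$$
on a set of pairs $(x,y)$ of positive volume, and hence everywhere.

By (F4), $T$ and $T^*$ are adjoint for the Fischer product. They commute with multiplication by $|z|^2$, so they also commute with $\Delta$.

Finally, $TT^*$ and $T^*T$ are the conditional expectations given $q$. On polynomials they are Fischer-self-adjoint idempotents with ranges $\mathcal A$ and $\mathcal A'$, so they equal $E_{\mathcal A}$ and $E_{\mathcal A'}$. On functions of $q$, the maps $T$ and $T^*$ are multiplicative and mutually inverse. All the assertions follow. ∎

### C.2 Proof for Theorem 3.2

For $\kappa\in\Pi(\sigma,\sigma)$, let $\hat\kappa$ be the image of $|\mathbb S^{d-1}|\,r^{d-1}dr\otimes\kappa$ under $(r,\omega,\omega')\mapsto(r\omega,r\omega')$. Both of its marginals are Lebesgue measure.

**(a) ⇒ (b).** Apply Lemma B.2, Proposition C.1 and Lemma B.3 to an optimal plan. For polynomials $p,p'$,
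$$\int p(x)p'(y)\rho_\mu(x)\,d\hat\kappa=\int p\,Tp'\,d\mu=\int(T^*p)\,p'\,d\nu=\int p(x)p'(y)\rho_\nu(y)\,d\hat\kappa .$$
Compactly supported measures are determined by their moments. Hence $\rho_\mu(x)=\rho_\nu(y)$ $\hat\kappa$-a.e.

**(b) ⇒ (c).** The measure $\pi=\rho_\mu(x)\hat\kappa=\rho_\nu(y)\hat\kappa$ belongs to $\Pi(\mu,\nu)$. Its conditional laws are dilates of those of $\kappa$.

For $x=r\omega$ and $y=r'\omega'$, put $\psi(t)=\phi(\sqrt{r^2+r'^2-2rr't})$. The kernel of the intertwining defect at $(x,y)$ is
$$\int\psi(\omega\cdot\vartheta)\,\kappa(d\vartheta\mid\omega')-\int\psi(\omega'\cdot\vartheta')\,\kappa(d\vartheta'\mid\omega).$$
First replace $\psi$ by the zonal polynomial of degree $j$, so that $\psi(\omega\cdot\vartheta)=\sum_aY_a(\omega)Y_a(\vartheta)$ for an orthonormal basis of $\mathcal H_j$. For a.e. $(\omega,\omega')$, both terms then equal
$$\sum_{a,b}Y_a(\omega)Y_b(\omega')\int Y_a\otimes Y_b\,d\kappa .$$
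The zonal polynomials span a dense subspace of $C[-1,1]$. So the defect vanishes for every continuous $\psi$.

**(c) ⇒ (a).** Take $\phi(t)=t$. ∎

### C.3 Absolute Continuity Is Inherited

**Lemma C.2.** *Let $\mu,\nu$ be measures on the same $\mathbb R^d$ with an equitable quotient $q$. If $\mu$ is absolutely continuous, so is $\nu$.*

*Proof.* Apply Proposition C.1 to $(\mu,\mu)$, with $q|_{\mathcal X}$ on both copies. The two origins coincide, and $T=E_{\mathcal A}$.

Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal A$ and the Lebesgue null sets. It is invariant under dilations, since $\mathcal A$ is graded. By (F4), $E_{\mathcal A}$ is the conditional expectation given $\mathcal G$ for Lebesgue measure on a large centered ball. Since $\int\rho_\mu E_{\mathcal A}p=\int\rho_\mu p$ for all polynomials $p$, the density $\rho_\mu$ is $\mathcal G$-measurable.

Also, $\mathcal A$ is dense among the functions of $q$ in $L^2(\mu)$. So on $\{\rho_\mu>0\}$, the $\mathcal G$-measurable functions are exactly the functions of $q$, up to null sets.

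Take disjoint compact sets $B,C\subset Q$ of positive measure. Let $\varphi$ be a positive multiple of $U_B$ with $|x\cdot\nabla\varphi|<2\pi$ on $\mathcal X$. Put $n=d+1$, $s=n/2$, and
$$\Omega=\{\rho_\mu>0\}\cap q^{-1}(C),\qquad\Omega_\epsilon=\bigcap_{j=0}^ne^{j\epsilon}\Omega,\qquad\chi_\epsilon=1_{\Omega_\epsilon}e^{i\varphi/\epsilon},$$
$$\xi_\epsilon(x)=\sum_{j=0}^n(-1)^j\binom nje^{jd\epsilon}\chi_\epsilon(e^{j\epsilon}x).$$

The function $\xi_\epsilon$ is $\mathcal G$-measurable, vanishes off $\Omega$ and has integral zero. Hence $\xi_\epsilon\,dx=h_\epsilon\mu$ for some $h_\epsilon\in L^1(\lambda)$. Since $|\Omega\setminus\Omega_\epsilon|\to0$,
$$e^{-i\varphi/\epsilon}\xi_\epsilon\to1_\Omega\,(1-e^{ix\cdot\nabla\varphi})^n\quad\text{in }L^1(dx).$$
So $e^{-i\varphi/\epsilon}h_\epsilon$ converges in $L^1(\lambda)$ to some $h$. By strict convexity, $x\cdot\nabla\varphi$ vanishes at most once on each open ray. Hence $h\ne0$ a.e. on $C$.

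Pairing $\xi_\epsilon$ with a test function $w$ amounts to pairing $\chi_\epsilon$ with an $n$-th difference of $t\mapsto w(e^{-t}x)$. Therefore $\|\xi_\epsilon\|_{H^{-n}}=O(\epsilon^n)$. As $\|\xi_\epsilon\|_{L^2}=O(1)$, interpolation gives $\|\xi_\epsilon\|_{H^{-s}}=O(\epsilon^s)$.

The measures $h_\epsilon\mu$ and $h_\epsilon\nu$ have mass zero and the same energy, namely $-\iint k\,h_\epsilon\bar h_\epsilon\,d\lambda\,d\lambda$. By (F1), $\|h_\epsilon\nu\|_{H^{-s}}=O(\epsilon^s)$.

In the second copy, let $w$ be smooth with compact support outside $q^{-1}(B)$. There $\varphi$ is smooth with bounded gradient. Interpolating between $L^2$ and $H^n$ gives
$$\Big|\int wh\,d\nu\Big|\le C_1\limsup_{\epsilon\to0}\epsilon^s\|e^{-i\varphi/\epsilon}w\|_{H^s}\le C_2\|w\|_{L^2},$$
with $C_2$ independent of $w$. So $h\nu$ has a density, and $\nu$ is absolutely continuous on $q^{-1}(C)$. Since $\lambda$ has no atoms, $\lambda(C)$ can be taken arbitrarily close to one. ∎

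### C.4 Lifting Isomorphisms

**Proposition C.3.** *Let $\iota:\mathcal A'\to\mathcal A$ be an isomorphism of Laplacian algebras on $\mathbb R^d$, of transcendence degree $m$. Suppose $d\le5$ or $m\ge d-1$. There is a Lebesgue null set with the following property. If $x_0,y_0$ lie outside it and $\iota p(x_0)=p(y_0)$ for all $p\in\mathcal A'$, then some $g\in O(d)$ satisfies*
$$gx_0=y_0,\qquad\iota p=p\circ g\quad(p\in\mathcal A').$$

*Proof.*

**Step 1: A common base.**

Choose algebraically independent $p_1=|z|^2,p_2,\dots,p_m\in\mathcal A'$. Let $\Psi=(\iota p_i)$ on the first copy and $\Psi=(p_i)$ on the second. By the Jacobian criterion, $\Psi$ has rank $m$ a.e. on each copy. By Sard's theorem, we may discard a null set and assume that $v=\Psi(x_0)=\Psi(y_0)$ is a regular value on both.

Let $L\ni x_0$ and $L'\ni y_0$ be the components of the fibres. They are compact, have dimension $n=d-m$, and lie on spheres of the same radius $r>0$.

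Each $p\in\mathcal A'$ is algebraic over the $p_i$, so $dp$ is a combination of the $dp_i$ at regular points. Thus $p=G'_p\circ\Psi$ near $L'$, and likewise $\iota p=G_p\circ\Psi$ near $L$, with $G_p,G'_p$ analytic.

Let $(\beta_{ij})$ be the inverse of the Gram matrix $(\nabla p_i\cdot\nabla p_j)$. The operator $\sum_j\beta_{ij}\nabla p_j\cdot\nabla$ acts on functions of $\Psi$ as $\partial/\partial v_i$. So every derivative of $G'_p$ is an element of $\mathcal A'$ divided by a power of the Gram determinant. Applying $\iota$ gives the corresponding derivative of $G_p$. The Taylor series at $v$ therefore agree, and $G_p=G'_p$ near $v$.

In particular, the two Gram matrices are the same function of $\Psi$. Hence $\Psi$ defines Riemannian submersions from neighbourhoods of $L$ and $L'$ onto the same Riemannian manifold.

**Step 2: Common invariants.**

A base vector $h$ at $v$ lifts to normal fields along $L$ and $L'$, also denoted $h$. Let $S_he=-(\partial_eh)^{\rm tan}$ be the shape operator. Choose an orthonormal basis $h_0,\dots,h_{m-1}$ in which $h_0$ lifts to $z/r$. Then $S_{h_0}=-I/r$ and $A_{h_0}=0$.

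Call a quantity *common* if it is the same constant on $L$ and on $L'$. We claim that the following are common:
$$|A_hh'|^2,\qquad\operatorname{tr}S_h,\qquad|S_h|^2,\qquad S_h(A_hh')\cdot A_hh'.\tag{7}$$

The first is common by (F5). For the next two, choose a linear combination $p$ of the $p_i$ with $\nabla p=h$ on $L'$. Splitting its Hessian into horizontal and vertical blocks gives
$$\Delta p=\Delta_{\rm base}G_p-\operatorname{tr}S_h,\qquad|\nabla^2p|^2=|\nabla^2_{\rm base}G_p|^2+2\sum_l|A_hh_l|^2+|S_h|^2 .$$
The same identities hold for $\iota p$ on $L$, and the left sides are common.

For the last quantity, let $h'(\tau)$ be the lift along $z+\tau h$ of the parallel transport of $h'$ in the base. Then $a(\tau):=\dot h'(\tau)=A_hh'(\tau)$, and $|a(\tau)|^2$ is determined by the base. For a tangent vector $e$, the field $e+\tau\partial_eh$ is vertical, because $z\mapsto z+\tau h(z)$ maps the fibre into a fibre. Differentiate $(e+\tau\partial_eh)\cdot h'(\tau)=0$ twice at $\tau=0$, and set $e=a(0)$. This gives the identity of Gromoll and Grove
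$$\tfrac{d}{d\tau}|a|^2=4\,S_ha\cdot a ,$$
which proves the claim.

**Step 3: Matching the fibres.**

It suffices to find $g\in O(d)$ that sends $x_0$ to $y_0$ and carries a neighbourhood of $x_0$ in $L$ into $L'$, together with the fields $h_l$. Indeed, $\Psi(z+h(z))=\exp_vh$ on both sides for small $h$. So $\Psi\circ g=\Psi$ near $x_0$. Then $p\circ g=\iota p$ near $x_0$, and hence everywhere.

We use a frame criterion. Suppose there are local orthonormal tangent frames on $L$ and $L'$ for which $\mathbf F=(e_1,\dots,e_n,h_0,\dots,h_{m-1})$ satisfies $\partial_{e_i}\mathbf F=\mathbf F\,\Omega_i$ with common matrices $\Omega_i$. Following $\sum t_ie_i$ for unit time multiplies $\mathbf F$ on the right by $\exp(\sum t_i\Omega_i)$. Since $z=rh_0$, the map $g=\mathbf F(y_0)\mathbf F(x_0)^{-1}$ then has the required property. The entries of $\Omega_i$ are the coefficients of $S$, of $A$ and of the tangent connection.

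The following cases cover the hypotheses.

*Case $n\le1$.* For $n=0$ the criterion has no conditions. For $n=1$, the operator $S_h$ equals its trace. The square of the bilinear form $A_hh'\cdot e_1$ is common, so the form itself is common after a choice of the sign of $e_1$. The criterion applies.

*Case $m=1$.* The fibres are centered spheres, and any $g$ with $gx_0=y_0$ works.

*Case $m=2$, $n\in\{2,3\}$.* Here $A=0$. The fibre $\{z+\tau h_1(z)\}$ has shape operator $S_{h_1}(I-\tau S_{h_1})^{-1}$ in the direction $h_1$. By Step 2 at $\exp_v(\tau h_1)$, its trace is common for all small $\tau$. So the eigenvalues of $S_{h_1}$ are common, and (F6) provides $g$.

*Case $m=3$, $n=2$.* The tangent field $a=A_{h_1}h_2$ has common length. By (7), the norm of the traceless part of each $S_h$ is also common.

Suppose first that all these traceless parts vanish. Then $L$ and $L'$ are compact totally umbilical surfaces, hence round 2-spheres. A tangent field of constant length on a 2-sphere is zero, so $a=0$. Therefore $h+\frac12(\operatorname{tr}S_h)z$ is constant along each fibre. Take any $g$ that matches the normal frames at $x_0$ and $y_0$. It matches the points, the tangent planes and the mean curvature vectors. So it matches the spheres and the fields $h_l$.

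Now suppose that some $S_h$ is not scalar. We first choose frames in which $S$ and $A$ have common coefficients.

- If $a\ne0$, take $e_1=a/|a|$. By (7), the diagonal entries of each $S_{h_l}$ are common. So is the square of the linear form $h\mapsto S_he_1\cdot e_2$. A choice of the sign of $e_2$ makes this form common.
- If $a=0$, the fields $h_l$ are parallel in the normal bundle. By the Ricci equation the $S_h$ commute, and we take a joint eigenframe. The sum of the two eigenvalues is common. Their difference is a linear form in $h$ with common square, so it is common once the frame is suitably ordered.

It remains to treat the tangent connection. Write $\nabla_{e_i}e_j=c_iJe_j$, where $J$ is the quarter turn taking $e_1$ to $e_2$. The Codazzi equation reads
$$[J,S_h](c_1e_2-c_2e_1)=S_{\nabla^\perp_{e_1}h}\,e_2-S_{\nabla^\perp_{e_2}h}\,e_1 .$$
The right side has common coefficients, and $[J,S_h]$ is invertible when $S_h$ is not scalar. So $c_1,c_2$ are common, and the criterion applies. ∎

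### C.5 Proof for Theorem 3.3

Let $q$ be given by Lemma B.2. By Lemma C.2, $\nu$ is absolutely continuous. Translate the measures and take $\mathcal A,\mathcal A',\iota$ from Proposition C.1.

We first check that the covariance assumption implies $m\ge d-1$. The polynomial $M_j(x)=\int(x\cdot x')^j\,\mu(dx')$ satisfies $\langle M_j,p\rangle=j!\int p\,d\mu$ on $\mathcal P_j$. This functional is invariant under $E_{\mathcal A}$, so $M_j\in\mathcal A$. Hence $x^\top\Sigma x=M_2-M_1^2\in\mathcal A$, where $\Sigma$ is the covariance matrix.

Taking inner products of gradients gives $x^\top\Sigma^lx\in\mathcal A$ for all $l$. So $\mathcal A$ contains the squared norms of the projections onto the eigenspaces of $\Sigma$. These are algebraically independent. Thus Proposition C.3 applies under either assumption.

Each $p\in\mathcal A'$ has the form $\bar p\circ q$ $\nu$-a.e., and then $\iota p=\bar p\circ q$ $\mu$-a.e. Since $\mathcal A'$ has a countable basis, $\pi$-a.e. pair $(x_0,y_0)$ meets the hypotheses of Proposition C.3. Let $g$ be the resulting map.

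Composition with $g$ is a Fischer isometry taking $\mathcal A'$ onto $\mathcal A$. So for every polynomial $p$,
$$E_{\mathcal A}(p\circ g)=(E_{\mathcal A'}p)\circ g=Tp .$$
Integrating against $\mu$ gives $\int p\circ g\,d\mu=\int p\,d\nu$. Hence $g_\#\mu=\nu$.

Moreover, $\bar p(q(gx))=\bar p(q(x))$ $\mu$-a.e., and the functions $\bar p$ are dense in $L^2(\lambda)$. So $q\circ g=q$ a.e., and by continuity on all of $\mathcal X$. When $\alpha<1$, the features agree $\pi$-a.e., so they are constant on $q$-fibres by Lemma B.2. Thus $g\in\mathrm{Iso}(\mu,\nu)$.

The union of the graphs in the statement therefore has full $\pi$-measure. It is closed, because $\mathrm{Iso}(\mu,\nu)$ is compact, so it contains $\operatorname{supp}\pi$. Conversely, every $g\in\mathrm{Iso}(\mu,\nu)$ induces a plan of zero cost. ∎

### C.6 Proof for Theorem 3.4

Put $R=|a|^2+|b|^2$ and $G=|a|^2|b|^2-(a\cdot b)^2$, so that $F=8G-R^2$. Direct differentiation gives $\Delta G=4R$ and $|\nabla G|^2=4RG$. Hence
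$$\Delta F=0,\quad|\nabla F|^2=16R^3,\quad\nabla R\cdot\nabla F=8F,\quad\Delta R=12,\quad|\nabla R|^2=4R .$$

The polynomials $R,F,w_1,\dots,w_{d-6}$ are algebraically independent. By these identities they generate a Laplacian algebra. The identities are unchanged when $F$ is replaced by $-F$. So $F\mapsto-F$, with the other generators fixed, is an automorphism of that Laplacian algebra.

Lemma B.3 gives a harmonic coupling with $F(\omega)=-F(\omega')$ a.e. Thus $1_{K_+}(r\omega)=1_{K_-}(r\omega')$ a.e. The bodies have equal volume, and Theorem 3.2(b) holds.

For small $\varepsilon$, the functions $|x|^4\pm\varepsilon F$ are positive and have positive definite Hessian away from the origin. So $K_\pm$ are convex bodies with analytic boundary.

A congruence would preserve the barycenter $0$. It would therefore be an orthogonal map $g$ with $F\circ g=-F$, and it would carry $\{F=-|x|^4\}$ onto $\{F=|x|^4\}$. The first set contains the three-dimensional subspace $\{b=0,\ w=0\}$. The second set is
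$$\{w=0,\ |a|=|b|,\ a\cdot b=0\}.$$
A three-dimensional subspace of it would be the graph $b=Ja$ of a matrix that is both orthogonal and skew-symmetric. No such $3\times3$ matrix exists. ∎

### C.7 Proofs for Corollaries 3.5 and 4.1

**Corollary 3.5.** Symmetry and the triangle inequality are inherited from $d_{\rm CT}$. For a rigid motion $g$ we have $g_\#(\mu*\eta)=(g_\#\mu)*\eta$, so congruent measures are at distance zero.

Conversely, if the value is zero, Theorem 3.3 gives $(g_\#\mu)*\eta=\nu*\eta$ for some $g$. The Fourier transform of $\eta$ is analytic, hence nonzero a.e. So $g_\#\mu=\nu$. ∎

**Corollary 4.1.** Since $\mathcal R$ is at most the GW cost,
$$d_{\rm CT}(\mu,\hat\mu_n)\le\sqrt2\,W_2(\mu,\hat\mu_n)\to0$$
almost surely, and likewise for $\nu$. The triangle inequality gives $\mathcal R(\hat\pi_n)\to2d_{\rm CT}(\mu,\nu)^2$. Theorem 3.3 then proves the first claim.

Suppose $\mathrm{Iso}(\mu,\nu)=\{g\}$. For continuous $h,h'$,
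$$\Big|\int\big[D_{\hat\mu_n}h(x)\,h'(y)-h(x)\,D_{\hat\nu_n}h'(y)\big]\,d\hat\pi_n\Big|\le\mathcal R(\hat\pi_n)^{1/2}\|h\|_\infty\|h'\|_\infty\to0 .$$
The functions $D_{\hat\mu_n}h$ and $D_{\hat\nu_n}h'$ are equi-Lipschitz, so they converge uniformly on the supports to $D_\mu h$ and $D_\nu h'$.

Every weak limit point $\pi$ of $(\hat\pi_n)$ therefore has $\mathcal R(\pi)=0$. By Theorem 3.3, $\pi=(\mathrm{id},g)_\#\mu$. So $\hat\pi_n$ converges weakly to this plan on the compact set $\mathcal X\times\mathcal Y$, and integrating $|gx-y|^2$ finishes the proof. ∎
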